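# A Short Proof of Strong Convergence of Alternating Minimization for the Total Variation Based Wavelet Shrinkage Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zeng, Li and Ng proposed a denoising model in $L^2(\Omega)$ that combines total variation with an $\ell^1$ penalty in an orthonormal wavelet basis, both with positive weights. Their main theorem states that exact alternating minimization converges strongly to a minimizer, and that the limiting restored image does not depend on the initialization. We give a short, self-contained proof. A single inequality, applied to pairs of iterates, shows that the restored images form a Cauchy sequence. With the shrinkage rule, it then gives convergence of both components, optimality of the limit and uniqueness of the restored image. The proof uses no weak topology, no operator splitting theory and no prior knowledge that a minimizer exists.

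**AMS subject classifications:** 90C25, 65K10, 94A08

**Key words:** Alternating minimization, strong convergence, self-contracted sequence, wavelet shrinkage, total variation.

## 1 Introduction

Image denoising asks for an image $u$ given a noisy observation $f$ of it. Let $\Omega\subset\mathbb R^2$ be a bounded open set with Lipschitz boundary. Images belong to the real Hilbert space $\mathcal H=L^2(\Omega)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We fix $f\in\mathcal H$, an orthonormal basis $\mathcal D$ of $\mathcal H$ (a wavelet basis in applications) and parameters $\alpha,\beta>0$.

Two classical methods are wavelet soft shrinkage [12], which creates oscillations near edges, and total variation regularization [16], which tends to erase texture. In [17], Zeng, Li and Ng combined them. They write $u=r+w$, where the detail part $r$ and the cartoon part $w$ minimize

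$$E(r,w)=\frac12\|f-r-w\|^2+\alpha\sum_{\varphi\in\mathcal D}|\langle r,\varphi\rangle|+\beta\,TV(w). \tag{1.1}$$

Their main result [17, Theorem 4.3] is that minimizing alternately in $w$ and $r$ converges strongly to a minimizer, whose sum $r+w$ is independent of the starting point.

Several convergence proofs bear on this theorem. In [1, 2], alternating minimization was studied for general convex penalties. If a minimizer exists, the components converge weakly and the residual converges strongly. In [11], strong convergence was proved for iterative soft shrinkage with a quadratic data term, and [5] gave a second proof. In [7], the result was extended to smooth convex data terms, which covers (1.1) once $w$ is eliminated. The proof in [17] combines the weak convergence theorem of [8] with a lemma of [11]. The simplest earlier proof that we know to cover (1.1) is due to Garrigos, Rosasco and Villa [13]. They confine the iterates to a finite-dimensional subspace and then invoke weak convergence. All these arguments start from a minimizer and compare the iterates with it.

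Our aim is a direct proof in which the iterates are compared with each other. It borrows three ideas.

- Lemma 4.1 is a version of the five-point property of Csiszár and Tusnády [9], and of the basic proximal gradient inequality [3].
- Böhm and Daniilidis [4] tested such an inequality at a later iterate to show that proximal gradient sequences in $\mathbb R^d$ are *self-contracted*, that is, the distance to any later term is nonincreasing. In finite dimension, bounded sequences with this property converge [10].
- The use of the limiting residual to locate the supports of the iterates appears in [5, 13, 14].

The step that we have not found in earlier work is to keep one more square in the inequality and sum it while the later iterate is held fixed. This gives a Cauchy estimate in infinite dimension, so the limiting residual is available before any minimizer is known.

Section 2 collects the elementary facts that we need, and Section 3 recalls the algorithm. Section 4 proves the theorem. Section 5 compares the proof with earlier ones, and Section 6 concludes.

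## 2 Preliminaries

### 2.1 The two penalties

For $w\in\mathcal H$, the total variation is

$$TV(w)=\sup\big\{\langle w,\operatorname{div}\xi\rangle:\ \xi\in C_0^\infty(\Omega,\mathbb R^2),\ \|\xi\|_{L^\infty}\le1\big\}\in[0,+\infty].$$

Put

$$F(r)=\alpha\sum_{\varphi\in\mathcal D}|\langle r,\varphi\rangle|,\qquad G(w)=\beta\,TV(w).$$

Both functionals are nonnegative and vanish at $0$. As suprema of continuous linear functionals, they are convex and lower semicontinuous (l.s.c.) in norm. Hence $E$ is l.s.c. in norm. Parseval's identity gives $\alpha\|r\|\le F(r)$.

### 2.2 Minimization in one variable

The next fact is standard. We include its proof to show that it needs no weak compactness either.

**Proposition 2.1.** *Let $g\in\mathcal H$, and let $\Phi:\mathcal H\to[0,+\infty]$ be convex, l.s.c. and finite somewhere. Then $Q(x)=\|g-x\|^2+2\Phi(x)$ has a unique minimizer $p$, and*

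$$Q(p)+\|p-x\|^2\le Q(x)\qquad\text{for all }x\in\mathcal H. \tag{2.1}$$

*Proof.* For $0<t<1$, convexity of $\Phi$ gives

$$\inf Q\le Q\big(tx+(1-t)y\big)\le tQ(x)+(1-t)Q(y)-t(1-t)\|x-y\|^2 .$$

With $t=1/2$, this shows that a minimizing sequence is Cauchy. Its limit $p$ is a minimizer because $Q$ is l.s.c. With $y=p$, it gives $Q(p)+(1-t)\|p-x\|^2\le Q(x)$. Letting $t\to0$ yields (2.1), and hence uniqueness. □

## 3 Alternating minimization algorithm

Starting from any $r_0\in\mathcal H$, the algorithm of [17] computes, for $n\ge1$,

$$w_n=\arg\min_w\ \frac12\|f-r_{n-1}-w\|^2+G(w), \tag{3.1}$$

$$r_n=\arg\min_r\ \frac12\|f-w_n-r\|^2+F(r). \tag{3.2}$$

We write

$$u_n=r_n+w_n,\qquad v_n=r_{n-1}+w_n,\qquad E_n=E(r_n,w_n).$$

Thus $u_n$ is the restored image, and $v_n$ is the restored image after the half step (3.1).

By Proposition 2.1, both steps are well defined and $E_n$ is finite for $n\ge 1$, even if $F(r_0)=+\infty$. Since neither step increases the energy,

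$$E_{n+1}\le E_n\qquad\text{and}\qquad \alpha\|r_n\|\le E_1\qquad(n\ge1). \tag{3.3}$$

If $\langle r_n,\varphi\rangle\ne0$ for some $\varphi\in\mathcal D$, then $t\mapsto E(r_n+t\varphi,w_n)$ is differentiable at its minimum point $t=0$. Setting the derivative to zero gives the familiar shrinkage rule

$$\langle r_n,\varphi\rangle\neq0\quad\Longrightarrow\quad|\langle f-u_n,\varphi\rangle|=\alpha. \tag{3.4}$$

## 4 Convergence analysis

### 4.1 The basic inequality

**Lemma 4.1.** *For all $n\ge1$ and all $r,w\in\mathcal H$,*

$$2E_n+\|r_n-r\|^2+\|v_n-r-w\|^2\le 2E(r,w)+\|r_{n-1}-r\|^2. \tag{4.1}$$

*Proof.* Put $a=r_{n-1}-r$, $b=w_n-w$ and $e=f-r-w$, so that $a+b=v_n-r-w$. Applying (2.1) to (3.1) and to (3.2) gives

$$\begin{aligned}
\|e-a-b\|^2+2G(w_n)+\|b\|^2&\le\|e-a\|^2+2G(w),\\
\|f-u_n\|^2+2F(r_n)+\|r_n-r\|^2&\le\|e-b\|^2+2F(r).
\end{aligned}$$

Add these inequalities and use the identity

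$$\|e-a\|^2+\|e-b\|^2-\|e-a-b\|^2-\|b\|^2=\|e\|^2+\|a\|^2-\|a+b\|^2. \qquad □$$

### 4.2 Strong convergence

We now prove [17, Theorem 4.3].

**Theorem 4.1.** *Let $\mathcal D$ be an orthonormal basis of $\mathcal H$, let $\alpha,\beta>0$, and let $f,r_0\in\mathcal H$ be arbitrary. For the iteration (3.1)–(3.2):*

*(i) $(r_n,w_n)$ converges strongly to a global minimizer of $E$;*

*(ii) $(u_n)$ converges strongly, and its limit does not depend on $r_0$.*

*Proof.* Let $1\le n\le m$ and take $(r,w)=(r_m,w_m)$ in (4.1). Since $E_m\le E_n<\infty$,

$$\|r_n-r_m\|^2+\|v_n-u_m\|^2\le\|r_{n-1}-r_m\|^2. \tag{4.2}$$

*Step 1: the sums converge.* Put $M=\|r_0\|+E_1/\alpha$. For $m\ge N$, summing (4.2) and using (3.3) gives

$$\sum_{n=1}^N\|v_n-u_m\|^2\le\|r_0-r_m\|^2\le M^2 .$$

Hence, for all $k,m\ge N$,

$$N\|u_k-u_m\|^2\le2\sum_{n=1}^N\big(\|v_n-u_k\|^2+\|v_n-u_m\|^2\big)\le4M^2. \tag{4.3}$$

So $(u_n)$ is a Cauchy sequence. Let $u^*$ be its limit.

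*Step 2: the components converge.* As soon as $\|u_n-u^*\|\le\alpha/2$, the rule (3.4) places $r_n$ in the span of

$$\{\varphi\in\mathcal D:\ |\langle f-u^*,\varphi\rangle|\ge\alpha/2\}.$$

This set is finite by Bessel's inequality, so the bounded sequence $(r_n)$ has a subsequence converging strongly to some $r^*$. Letting $m\to\infty$ along this subsequence in (4.2) gives $\|r_n-r^*\|\le\|r_{n-1}-r^*\|$ for every $n\ge1$. Therefore the whole sequence converges to $r^*$. It follows that $w_n\to w^*:=u^*-r^*$ and $v_n\to u^*$.

*Step 3: the limit is optimal.* Let $n\to\infty$ in (4.1). The terms $\|r_n-r\|^2$ and $\|r_{n-1}-r\|^2$ have the same limit, and $E$ is l.s.c., so

$$2E(r^*,w^*)+\|u^*-r-w\|^2\le2E(r,w)\qquad\text{for all }r,w\in\mathcal H. \tag{4.4}$$

Thus $(r^*,w^*)$ is a global minimizer, which proves (i). The minimum is finite, so (4.4) also shows that every minimizer $(r,w)$ satisfies $r+w=u^*$. By (i), this applies to the limit obtained from any other starting point, which proves (ii). □

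**Remark 4.1.** The proof holds unchanged in any real Hilbert space, with any convex l.s.c. $G:\mathcal H\to[0,+\infty]$ that is finite somewhere. Estimate (4.3) also gives $\|u_n-u^*\|\le2M/\sqrt n$, where $M$ is known after the first iteration.

**Remark 4.2.** Some special property of the penalties, such as (3.4), has to be used. If $f=0$ and $F,G$ are indicator functions of closed convex sets, the iteration becomes the method of alternating projections, up to the sign of $w$. That method can fail to converge in norm [15].

## 5 Comparison with earlier proofs

To apply [7], [8] or [13] to the model, one first eliminates $w$ by setting

$$h(r)=\min_w\ \frac12\|f-r-w\|^2+G(w).$$

Moreau's theorem shows that $h$ is convex with a $1$-Lipschitz gradient, and that (3.1)–(3.2) is a forward-backward step for $F+h$. The table lists what is needed along the original route and along the route through [13].

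| Ingredient | Proof in [17] | Proof through [13] | Section 4 |
|---|---|---|---|
| Reduction to forward-backward splitting | Needed | Needed | Not used |
| Existence of a minimizer | Obtained first, by the direct method | Obtained first, by the direct method | Follows from (4.4) |
| Weak convergence theorem | Quoted | Quoted | Not used |
| Norm convergence | Convergence of the energies, weak l.s.c. of each term, and a lemma of [11] | Finite support, from the fixed-point property of minimizers, nonexpansiveness of the gradient step, firm nonexpansiveness of shrinkage, and a gap estimate | Finite support, from (4.3) and (3.4); then Bolzano–Weierstrass and (4.2) |
| Uniqueness of $u^*$ | Separate convexity argument | Uniqueness of the dual solution | Follows from (4.4) |

One could remove the weak convergence theorem from [13] by finishing with a subsequence argument, as in [5] or in the elementary finite-dimensional treatment [6]. That variant still needs a minimizer in advance, its fixed-point property, the nonexpansiveness estimates, and a proof that cluster points are minimizers. Lemma 4.1 replaces all four.

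The comparison concerns Theorem 4.1 only. The results of [7, 13] allow more general data terms, penalties and step sizes, and [13] identifies the supports more precisely.

## 6 Conclusions

The convergence theorem of Zeng, Li and Ng follows in full from inequality (4.1) and the shrinkage rule (3.4). Tested at a later iterate, the inequality yields the Cauchy estimate and the monotonicity needed for strong convergence. Tested at an arbitrary pair, it yields optimality and uniqueness of the restored image. The only compactness used is the Bolzano–Weierstrass theorem in finite dimension.

## References

[1] F. Acker and M.-A. Prestel, Convergence d'un schéma de minimisation alternée, Ann. Fac. Sci. Toulouse Math. (5), 2 (1980), 1–9.

[2] H. H. Bauschke, P. L. Combettes and S. Reich, The asymptotic behavior of the composition of two resolvents, Nonlinear Anal., 60 (2005), 283–301.

[3] A. Beck and M. Teboulle, A fast iterative shrinkage-thresholding algorithm for linear inverse problems, SIAM J. Imaging Sci., 2 (2009), 183–202.

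[4] A. Böhm and A. Daniilidis, Ubiquitous algorithms in convex optimization generate self-contracted sequences, arXiv:2003.04201, 2020.

[5] K. Bredies and D. A. Lorenz, Linear convergence of iterative soft-thresholding, J. Fourier Anal. Appl., 14 (2008), 813–837.

[6] P. L. Combettes, La méthode du gradient proximé, arXiv:2503.14479, 2025.

[7] P. L. Combettes and J.-C. Pesquet, Proximal thresholding algorithm for minimization over orthonormal bases, SIAM J. Optim., 18 (2007), 1351–1376.

[8] P. L. Combettes and V. R. Wajs, Signal recovery by proximal forward-backward splitting, Multiscale Model. Simul., 4 (2005), 1168–1200.

[9] I. Csiszár and G. Tusnády, Information geometry and alternating minimization procedures, Statist. Decisions, Suppl. 1 (1984), 205–237.

[10] A. Daniilidis, O. Ley and S. Sabourau, Asymptotic behaviour of self-contracted planar curves and gradient orbits of convex functions, J. Math. Pures Appl., 94 (2010), 183–199.

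[11] I. Daubechies, M. Defrise and C. De Mol, An iterative thresholding algorithm for linear inverse problems with a sparsity constraint, Comm. Pure Appl. Math., 57 (2004), 1413–1457.

[12] D. L. Donoho, De-noising by soft-thresholding, IEEE Trans. Inform. Theory, 41 (1995), 613–627.

[13] G. Garrigos, L. Rosasco and S. Villa, Thresholding gradient methods in Hilbert spaces: support identification and linear convergence, arXiv:1712.00357, 2017.

[14] E. T. Hale, W. Yin and Y. Zhang, Fixed-point continuation for $\ell_1$-minimization: methodology and convergence, SIAM J. Optim., 19 (2008), 1107–1130.

[15] H. S. Hundal, An alternating projection that does not converge in norm, Nonlinear Anal., 57 (2004), 35–61.

[16] L. Rudin, S. Osher and E. Fatemi, Nonlinear total variation based noise removal algorithms, Phys. D, 60 (1992), 259–268.

[17] T. Zeng, X. Li and M. Ng, Alternating minimization method for total variation based wavelet shrinkage model, Commun. Comput. Phys., 8 (2010), 976–994.
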